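# DISTORTION LEVELS OF THE LLOYD ALGORITHM AND A WEYL LAW FOR CENTROIDAL VORONOI TESSELLATIONS IN $\mathbb{R}^d$

Claude

*Autonomous unpublished manuscript*

**Abstract.** On a bounded convex domain with an integrable, almost everywhere positive density $\rho$, every limit point of the Lloyd algorithm is a centroidal Voronoi tessellation (CVT) with distinct generators. We ask how good such a limit has to be, for an arbitrary domain and density of this kind in dimension $d\ge2$. For all $n\ge k\ge1$, a min-max construction gives a CVT with $n$ distinct generators whose distortion $\omega(n,k)$ is comparable to the optimal distortion of only $k$ generators. These levels obey a Weyl law: $\omega(n,k)\sim Q_d(k/n)\|\rho\|_{d/(d+2)}k^{-2/d}$ as $k\to\infty$, uniformly in $n\ge k$, with a positive continuous function $Q_d$ that depends only on the dimension. The case $k=n$ is Zador's theorem. It follows that, as $n\to\infty$, the ratio of the distortion of a CVT to the optimal distortion can tend to any prescribed value in $[1,\infty]$. For a given density these are statements about worst-case initial data. For a residual set of densities in $L^1$, the same levels are approximated by local minimizers and from open sets of initial data.

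**Key words.** Centroidal Voronoi tessellations, Lloyd algorithm, quantization, Zador's theorem, min-max theory, configuration spaces

**AMS subject classifications.** 65D99, 94A29, 58E05, 55R80

## 1. Introduction

Let $\Omega\subset\mathbb{R}^d$ be a bounded, open and convex set, and let $\rho\in L^1(\Omega)$ be positive almost everywhere. A tuple $\mathbf Z=(\mathbf z_1,\dots,\mathbf z_n)$ of distinct points, called *generators*, divides $\Omega$ into the *Voronoi regions*

$$V_i(\mathbf Z)=\{\mathbf y\in\Omega \mid |\mathbf y-\mathbf z_i|<|\mathbf y-\mathbf z_j|\ \text{ for all } j\ne i\}.$$

We write $M(V)=\int_V\rho$ for the mass of a set $V$, and

$$\mathbf T_i(\mathbf Z)=\frac1{M(V_i(\mathbf Z))}\int_{V_i(\mathbf Z)}\mathbf y\rho(\mathbf y)\,\mathrm d\mathbf y$$

for the centroid of the $i$-th region.

**Definition 1.1** ([6]). The tuple $\mathbf Z$ is called a *centroidal Voronoi tessellation* (CVT) if $\mathbf T_i(\mathbf Z)=\mathbf z_i$ for every $i$.

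The quality of $\mathbf Z$ is measured by its *energy*, or *distortion*,

$$\mathcal G(\mathbf Z)=\int_\Omega\operatorname{dist}(\mathbf y,\mathbf Z)^2\rho(\mathbf y)\,\mathrm d\mathbf y .$$

Let $E_n$ be the least energy that $n$ generators can have. Every minimizer is a CVT, and the standard way to look for one is due to Lloyd [17].

**Algorithm 1.1** (Lloyd algorithm). Choose a tuple $\mathbf Z^0$ of $n$ distinct points of $\Omega$. For $j=0,1,\dots$ set $\mathbf Z^{j+1}=\mathbf T(\mathbf Z^j)$, where $\mathbf T=(\mathbf T_1,\dots,\mathbf T_n)$.

Following Du, Emelianenko and Ju [5], Emelianenko, Ju and Rand [7] proved that the generators never merge, so that every limit point of the iteration is a CVT with $n$ distinct generators. Pagès and Yu [18] treated unbounded distributions under a condition on the initial energy. Portales, Cazelles and Pauwels [19] obtained convergence to a single CVT for globally subanalytic densities with compact convex support.

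None of these theorems says how good the limit is. For $d=1$ and a log-concave density the CVT is unique, hence optimal [8, 14]. In higher dimensions, computations show a large number of CVTs [9], and Urschel [20] proved that a CVT with two generators is never unique. Poor CVTs can be written down when the density has a product structure or a symmetry. For example, a square with constant density can be cut into $n$ equal strips. To our knowledge, it was not known whether CVTs that are far from optimal must exist for a general density, or which energies they can have.

This paper answers both questions in the limit of small distortion. We prove the following for every $d\ge2$ and every $\Omega$ and $\rho$ as above.

1. For all $n\ge k\ge1$ there is a CVT with $n$ distinct generators whose energy $\omega(n,k)$ lies between $cE_k$ and $E_k$, where $c>0$ depends only on $\Omega$ and $\rho$. Moreover $\omega(n,1)\ge(1-1/d)E_1$. So however large $n$ is, some CVT removes at most a fraction $1/d$ of the variance.

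2. There is a continuous function $Q_d:[0,1]\to(0,\infty)$, depending only on $d$, such that
$$\omega(n,k)\sim Q_d(k/n)\,\|\rho\|_{d/(d+2)}\,k^{-2/d}\qquad\text{as }k\to\infty,\text{ uniformly in }n\ge k.$$
As $d\to\infty$ we have $Q_d(\theta)\sim d/(2\pi e)$ uniformly in $\theta$.

3. For every $\eta>0$ there is $t_0>0$ such that, whenever $E_n\le t\le t_0$, some CVT with $n$ generators has energy in $[t,(1+\eta)t]$.

The second statement extends Zador's theorem [21] from the minimum of $\mathcal G$ to a whole scale of critical values. The third says that the trivial inequality $\mathcal G\ge E_n$ is asymptotically the only restriction on a small CVT energy. In contrast with the case $d=1$, no regularity or concavity assumption on $\rho$ can make the centroid condition even approximately sufficient for optimality.

For smooth densities we expect the CVTs with $k<n$ to be saddle points in general, and we do not claim that a random initialization finds them. For a residual set of densities in the $L^1$ topology, however, we show that each level is approximated by local minimizers and from open sets of initial data.

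The starting point is the non-degeneracy argument of [7]. It applies to arbitrary sequences of configurations, not only to orbits, and so gives the compactness needed for min-max theory on the space of *distinct* generators. For $d\ge2$ this space has a rich cohomology, computed by Arnold [1] and Cohen [4]. Min-max values defined by cup products go back to Lusternik and Schnirelmann, and we follow the form given to them by Gromov [11] and Guth [12]. Morse theory on configuration spaces has been applied to sphere packings in [2, 11]. Our model for the asymptotic formula is the Weyl law for the volume spectrum of Liokumovich, Marques and Neves [16], whose proof also cuts a domain into pieces and reassembles them. The difficulty here is that generators may never collide, so a family of configurations cannot simply be restricted to a subdomain or have a fixed generator inserted. Lemmas 3.4 and 3.7 deal with this.

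The paper is organized as follows. Section 2 fixes the notation and defines the levels $\omega(n,k)$. Section 3.1 contains the topological and metric lemmas, Section 3.2 shows that every level is attained by a CVT, and Section 3.3 proves the main results. Section 4 lists some open questions.

## 2. Preliminaries

For $U\subset\mathbb{R}^d$ let

$$F_n(U)=\{\mathbf Z\in U^n\mid \mathbf z_i\ne\mathbf z_j\ \text{ for } i\neq j\}.$$

We identify a tuple with the set of its entries when convenient, and maps of $\mathbb{R}^d$ act on tuples entry by entry. For an integrable function $\sigma\ge0$ with bounded support, put

$$\mathcal G_\sigma(\mathbf Z)=\int\operatorname{dist}(\mathbf y,\mathbf Z)^2\sigma(\mathbf y)\,\mathrm d\mathbf y,\qquad p=\frac d{d+2},\qquad \|\sigma\|_p=\Big(\int\sigma^p\Big)^{1/p}.$$

The density $\rho$ is extended by zero, so that $\mathcal G=\mathcal G_\rho$. A *cube* is always closed, with edges parallel to the axes, and $I=[0,1]^d$. A *homothety* is a map $\mathbf y\mapsto a\mathbf y+\mathbf b$ with $a>0$. The volume of the unit ball of $\mathbb{R}^m$ is denoted by $b_m$.

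**Theorem 2.1** (Zador; see [3, 10, 21]). *There is a constant $J_d$, with $0<J_d\le\Gamma(1+2/d)\,b_d^{-2/d}$, such that $k^{2/d}E_k\to J_d\|\rho\|_p$ for every integrable density $\rho$ with bounded support.*

We use this theorem only to identify $Q_d(1)$ and to bound it from above.

All cohomology is singular, with coefficients in $\mathbb Z_2$. Let $d\ge2$, and let $\iota$ generate $H^{d-1}(S^{d-1})$. For $i\ne j$ define

$$\gamma_{ij}(\mathbf Z)=\frac{\mathbf z_j-\mathbf z_i}{|\mathbf z_j-\mathbf z_i|},\qquad \alpha_{ij}=\gamma_{ij}^*\iota\in H^{d-1}(F_n(\mathbb{R}^d)).$$

Then $\alpha_{ij}=\alpha_{ji}$. For a forest $\Lambda$ on the vertices $1,\dots,n$, let $\alpha_\Lambda$ be the cup product of the classes $\alpha_{ij}$ over the edges of $\Lambda$. The empty product is $1$.

**Definition 2.1.** Let $n\ge k\ge1$. An *$(n,k)$-sweepout* is a continuous map $\Phi:X\to F_n(\mathbb{R}^d)$, defined on a nonempty compact polyhedron, such that $\Phi^*\alpha_\Lambda\ne0$ for some forest $\Lambda$ with exactly $k$ components. The *$(n,k)$-level* of $\sigma$ is

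$$\omega_\sigma(n,k)=\inf_\Phi\ \max_{x\in X}\ \mathcal G_\sigma(\Phi(x)),$$

where the infimum runs over all $(n,k)$-sweepouts. We write $\omega(n,k)$ when $\sigma=\rho$, and $q(n,k)$ when $\sigma=\mathbf 1_I$.

The basic example consists of $k$ fixed generators and $n-k$ satellites, each of which moves freely on a small sphere around an earlier generator.

## 3. Energy Levels of Centroidal Voronoi Tessellations

The following conditions are in force from now on.

**Assumption 3.1.**

1. The dimension satisfies $d\ge2$, and $\Omega\subset\mathbb{R}^d$ is nonempty, bounded, open and convex.
2. The density $\rho$ is in $L^1(\Omega)$ and is positive almost everywhere.

For $\mathbf Z\in F_n(\overline\Omega)$ the regions $V_i(\mathbf Z)$ are nonempty, open, convex and disjoint, and each contains its centroid. By dominated convergence, $\mathbf T:F_n(\overline\Omega)\to F_n(\Omega)$ is continuous. Since $\mathcal G(\mathbf T(\mathbf Z))\le\sum_i\int_{V_i(\mathbf Z)}|\mathbf y-\mathbf T_i(\mathbf Z)|^2\rho$, we have

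$$\mathcal G(\mathbf Z)-\mathcal G(\mathbf T(\mathbf Z))\ge\sum_{i=1}^nM(V_i(\mathbf Z))\,|\mathbf z_i-\mathbf T_i(\mathbf Z)|^2. \tag{3.1}$$

If $\mathbf Z\in F_n(\Omega)$, the segment from $\mathbf z_i$ to $\mathbf T_i(\mathbf Z)$ lies in $V_i(\mathbf Z)$. Hence $\mathbf T$ is homotopic to the identity of $F_n(\Omega)$.

### 3.1. Auxiliary lemmas

We begin with an elementary fact that fails for $d=1$. Its proof is in the Appendix.

**Lemma 3.1.** *Let $C_1,\dots,C_L$ be pairwise disjoint cubes, and let $C_1',\dots,C_L'$ be pairwise disjoint cubes. Then some homeomorphism of $\mathbb{R}^d$ maps each $C_j$ onto $C_j'$ by a homothety.*

The next lemma lists the ways in which we build sweepouts.

**Lemma 3.2.** *Let $\Phi=(\Phi_1,\dots,\Phi_n):X\to F_n(\mathbb{R}^d)$ be an $(n,k)$-sweepout.*

*(a) Every map homotopic to $\Phi$ is an $(n,k)$-sweepout. If $k<n$, then $\Phi$ is also an $(n,k+1)$-sweepout.*

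*(b) If $h:\mathbb{R}^d\to\mathbb{R}^d$ is continuous and injective, then $h\circ\Phi$ is an $(n,k)$-sweepout.*

*(c) Suppose that $\Phi$ takes values in $F_n(U)$, that $\Phi'$ is an $(n',k')$-sweepout with values in $F_{n'}(U')$, and that $U\cap U'=\emptyset$. Then $(x,x')\mapsto(\Phi(x),\Phi'(x'))$ is an $(n+n',k+k')$-sweepout.*

*(d) For each $i$ and all small $\delta>0$, the map $(x,\mathbf v)\mapsto(\Phi(x),\Phi_i(x)+\delta\mathbf v)$ on $X\times S^{d-1}$ is an $(n+1,k)$-sweepout.*

*Proof.* Let $\Lambda$ be a forest with $k$ components and $\Phi^*\alpha_\Lambda\ne0$.

(a) Homotopic maps have the same pullback. Deleting an edge of $\Lambda$ removes one factor from a nonzero product, which therefore stays nonzero.

(b) It suffices to show that $h$ preserves $\alpha_{12}$ on $F_2(\mathbb{R}^d)$. The map $\gamma_{12}:F_2(\mathbb{R}^d)\to S^{d-1}$ is a homotopy equivalence with inverse $\mathbf v\mapsto(-\mathbf v,\mathbf v)$. Under this equivalence $h$ becomes

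$$\mathbf v\mapsto\frac{h(\mathbf v)-h(-\mathbf v)}{|h(\mathbf v)-h(-\mathbf v)|}.$$

This is an odd map of the sphere. By Borsuk's theorem [13, Proposition 2B.6] it has odd degree, so it preserves $\iota$.

(c) Take the disjoint union of the two forests. Its class pulls back to the cross product of two nonzero classes, which is nonzero by the Künneth formula.

(d) Take $\delta$ smaller than every distance $|\Phi_j(x)-\Phi_i(x)|$ with $j\neq i$ and $x\in X$, and add the edge $\{i,n+1\}$ to $\Lambda$. The new class pulls back to $\Phi^*\alpha_\Lambda\times\iota\ne0$. ∎

The positivity of the levels, uniformly in $n$, comes from the following property.

**Lemma 3.3.** *Let $\Phi:X\to F_n(\mathbb{R}^d)$ be an $(n,k)$-sweepout and let $\mathbf v\in S^{d-1}$. Then for some $x\in X$ the configuration $\Phi(x)$ lies on at most $k$ lines parallel to $\mathbf v$.*

*Proof.* This is trivial for $k=n$. Otherwise let $\Lambda$ be as in Definition 2.1. For each edge $\{i,j\}$ with $i<j$, consider the open set $X_{ij}=\{x\mid\gamma_{ij}(\Phi(x))\ne\mathbf v\}$. Since $S^{d-1}\setminus\{\mathbf v\}$ is contractible, $\Phi^*\alpha_{ij}$ vanishes on $X_{ij}$ and hence lifts to $H^{d-1}(X,X_{ij})$. If the sets $X_{ij}$ covered $X$, then $\Phi^*\alpha_\Lambda$ would lift to $H^*(X,X)=0$. So there is an $x$ at which every edge of $\Lambda$ is parallel to $\mathbf v$. Each of the $k$ components of $\Lambda$ then lies on one line. ∎

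We can move the parts of a sweepout that lie in given cubes to any other position, and insert fixed generators between them.

**Lemma 3.4.** *Let $C_j$ and $C_j'$ be as in Lemma 3.1, and let $h_j$ be the homothety from $C_j$ onto $C_j'$. Let $W$ be a set of $w\ge0$ points outside $\bigcup_jC_j'$. For every $(n,k)$-sweepout $\Phi$ there is an $(n+w,k+w)$-sweepout $\Psi$, with the same domain $X$, such that*

$$\Psi(x)\supset W\cup\bigcup_jh_j(\Phi(x)\cap C_j)\qquad\text{for all }x\in X.$$

*Proof.* Choose $w$ disjoint cubes that miss the $C_j$ and the compact set $\bigcup_x\Phi(x)$. By Lemma 3.2(c), adjoining their centers to $\Phi$ gives an $(n+w,k+w)$-sweepout. Choose also $w$ disjoint cubes that are centered at the points of $W$ and miss the $C_j'$. Apply Lemma 3.1 to the two enlarged lists of cubes, and then Lemma 3.2(b). ∎

**Lemma 3.5.** *The level $\omega_\sigma(n,k)$ is finite and is nonincreasing in each of $n$ and $k$. Also $\omega_\sigma(k,k)=\inf_{F_k(\mathbb{R}^d)}\mathcal G_\sigma$. If $\sigma$ vanishes almost everywhere outside a bounded open convex set $U$, then only sweepouts with values in $F_n(U)$ need be considered.*

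*Proof.* Every constant map is a $(k,k)$-sweepout, which gives the formula for $\omega_\sigma(k,k)$. Adding a generator does not increase $\mathcal G_\sigma$, so parts (a) and (d) of Lemma 3.2 give the monotonicity and the finiteness.

Let $P$ be the nearest-point projection onto $\overline U$, and let $B(\mathbf y_0,r)\subset U$. For $0<\delta<1$ put

$$h(\mathbf z)=(1-\delta)P(\mathbf z)+\delta\Big(\mathbf y_0+\frac{r\mathbf z}{\sqrt{1+|\mathbf z|^2}}\Big).$$

This continuous map takes values in $U$. It is injective, because $P$ is monotone and the second term is the gradient of a strictly convex function. For $\mathbf y\in U$ we have $|\mathbf y-h(\mathbf z)|\le|\mathbf y-\mathbf z|+\delta\operatorname{diam}U$. The last assertion follows from Lemma 3.2(b) on letting $\delta\to0$. ∎

The constant in the Weyl law is defined by the levels of the unit cube:

$$Q_d(\theta)=\inf_{n\ge k\ge1}\ \max(k,\theta n)^{2/d}\,q(n,k),\qquad0\le\theta\le1. \tag{3.2}$$

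**Lemma 3.6.** *The function $Q_d$ is nondecreasing and continuous, and $q(n,k)\ge k^{-2/d}Q_d(k/n)$.*

*Proof.* The inequality and the monotonicity are immediate from (3.2). For $0<\theta\le\theta'$ we have $Q_d(\theta')\le(\theta'/\theta)^{2/d}Q_d(\theta)$, so $Q_d$ is continuous on $(0,1]$. As an infimum of continuous functions, $Q_d$ is upper semicontinuous. Together with monotonicity this gives continuity at $0$. ∎

For a cube $C$ of side $\ell$, define the scale-invariant local energy

$$D_C(\mathbf Z)=\ell^{-d-2}\int_C\operatorname{dist}(\mathbf y,\mathbf Z\cup\partial C)^2\,\mathrm d\mathbf y .$$

It depends only on $\mathbf Z\cap C$. The next estimate is the main step towards the lower bound in the Weyl law. It does not depend on the sizes or the positions of the cubes.

**Lemma 3.7.** *Let $C_1,\dots,C_L$ be cubes with disjoint interiors, let $m=\lfloor L^{1/d}\rfloor$, and let $N\ge1$ be an integer. There is an integer $w$ with $0\le w\le d2^dN^{d-1}L$ such that every $(n,k)$-sweepout $\Phi$ satisfies*

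$$\max_x\Big(m^{-d-2}\sum_{j=1}^LD_{C_j}(\Phi(x))\Big)^{1/2}\ge q(n+w,k+w)^{1/2}-\frac{\sqrt d}{mN}.$$

*Proof.* Divide $I$ into equal cubes $I_1,\dots,I_{m^d}$, and for $j\le m^d$ let $h_j$ be the homothety from $C_j$ onto $I_j$. Let $W$ be the set of points of the lattice $(mN)^{-1}\mathbb Z^d$ that lie on $\bigcup_j\partial I_j$. Then

$$w:=\#W\le2d(N+1)^{d-1}m^d\le d2^dN^{d-1}L,$$

and every point of $\partial I_j$ is within $\sqrt d/(2mN)$ of $W$.

Shrink each $C_j$ and each $I_j$, $j\le m^d$, about its center by the factor $1-1/(2N)$. Apply Lemma 3.4 to the shrunken cubes and to $W$, and let $\Psi$ be the resulting sweepout. A point of

$$Y_j(x)=h_j(\Phi(x)\cap C_j)\cup\partial I_j$$

either belongs to $\Psi(x)$ or lies within $1/(4mN)$ of $\partial I_j$. In both cases it is within $\sqrt d/(mN)$ of $\Psi(x)$. Therefore

$$\operatorname{dist}(\mathbf y,\Psi(x))\le\operatorname{dist}(\mathbf y,Y_j(x))+\frac{\sqrt d}{mN}\qquad\text{for }\mathbf y\in I_j .$$

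By scaling, $\int_{I_j}\operatorname{dist}(\mathbf y,Y_j(x))^2\,\mathrm d\mathbf y=m^{-d-2}D_{C_j}(\Phi(x))$. Now take norms in $L^2(I)$ and maximize over $x$. The left side becomes at least $q(n+w,k+w)^{1/2}$. ∎

The density enters through a partition into cubes that carry equal shares of the energy. This device comes from the classical proofs of Theorem 2.1.

**Lemma 3.8.** *Let Assumption 3.1 be satisfied, with $\Omega\subset I$. For every large real $\lambda$ there is a partition of $I$ into $L\le\lambda$ cubes $C_j$, of sides $\ell_j$, such that as $\lambda\to\infty$ we have $L/\lambda\to1$ and*

$$\lambda^{2/d}\int f^2\rho=\frac{\|\rho\|_p}{L}\sum_{j=1}^L\ell_j^{-d-2}\int_{C_j}f^2+o(1), \tag{3.3}$$

*uniformly over all measurable $f$ that satisfy $0\le f\le\sqrt d\,\ell_j$ on each $C_j$.*

*Proof.* Fix $\epsilon>0$. Average $\rho$ over a fine uniform grid of $I$, of mesh $\ell$, and add $\epsilon$. This gives a step function $\sigma\ge\epsilon$ on $I$ with $\|\sigma-\rho\|_{L^1}\le2\epsilon$. Put $A=\int\sigma^p$. Then

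$$\Big|A-\int\rho^p\Big|\le\int|\sigma-\rho|^p\le(2\epsilon)^p.$$

Divide each grid cube on which $\sigma=s$ into $\lfloor\ell s^{1/(d+2)}(\lambda/A)^{1/d}\rfloor^d$ equal cubes. The total number $L$ of cubes satisfies $L\le\lambda$ and $L/\lambda\to1$. Uniformly in $j$,

$$\sigma|_{C_j}\,\ell_j^{d+2}=(1+o(1))(A/\lambda)^{1+2/d},\qquad \ell_j^2\le(1+o(1))\,\epsilon^{-2/(d+2)}(A/\lambda)^{2/d}.$$

Each summand in (3.3) lies in $[0,d]$. So the first relation proves (3.3) with $\sigma$ in place of $\rho$, since $A^{1+2/d}=\|\sigma\|_p$. The second relation gives

$$\lambda^{2/d}\int f^2|\rho-\sigma|\le2d\,\epsilon^pA^{2/d}+o(1).$$

The error in (3.3) is thus at most $d\,\big|\|\sigma\|_p-\|\rho\|_p\big|+2d\,\epsilon^pA^{2/d}+o(1)$. The first two terms tend to zero with $\epsilon$, so it remains to let $\epsilon\to0$ slowly enough as $\lambda\to\infty$. ∎

### 3.2. Existence of CVTs at every level

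The following compactness property adapts the proof of [7, Theorem 3.5]. The sequence in it need not be an orbit.

**Lemma 3.9.** *Let Assumption 3.1 be satisfied. If $\mathbf Z^j\in F_n(\Omega)$ and $\mathcal G(\mathbf Z^j)-\mathcal G(\mathbf T(\mathbf Z^j))\to0$, then a subsequence converges to a CVT in $F_n(\Omega)$.*

*Proof.* After passing to a subsequence, $\mathbf Z^j\to\mathbf Z\in\overline\Omega^{\,n}$. Suppose that for some $\mathbf a$ the set $S=\{i\mid\mathbf z_i=\mathbf a\}$ has at least two elements. For some $r>0$ and all large $j$, the regions $V_i(\mathbf Z^j)$ with $i\in S$ cover $B(\mathbf a,r)\cap\Omega$ up to a null set. This set has positive mass. So along a further subsequence there are a fixed $i\in S$ and $\beta>0$ with $M(V_i(\mathbf Z^j))\ge\beta$.

Choose $l\in S\setminus\{i\}$, and let $H_j$ be the bisecting hyperplane of $\mathbf z_i^j$ and $\mathbf z_l^j$. Since $\rho$ is integrable and $\Omega$ is bounded, there is $s>0$ such that every slab of width $s$ has mass at most $\beta/2$. The region $V_i(\mathbf Z^j)$ lies on one side of $H_j$, and at least half of its mass is at distance at least $s$ from $H_j$. Hence

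$$\operatorname{dist}(\mathbf T_i(\mathbf Z^j),H_j)\ge s/2,\qquad\text{while}\qquad\operatorname{dist}(\mathbf z_i^j,H_j)=\tfrac12|\mathbf z_i^j-\mathbf z_l^j|\to0 .$$

By (3.1), the decrease in energy has lower limit at least $\beta s^2/4$, contrary to the hypothesis.

Thus $\mathbf Z\in F_n(\overline\Omega)$. By continuity $\mathcal G(\mathbf Z)=\mathcal G(\mathbf T(\mathbf Z))$, and (3.1) gives $\mathbf Z=\mathbf T(\mathbf Z)\in F_n(\Omega)$. ∎

**Theorem 3.10.** *Let Assumption 3.1 be satisfied. For all $n\ge k\ge1$ there is a CVT with $n$ distinct generators and energy exactly $\omega(n,k)$. Moreover,*

$$E_n\le\omega(n,k)\le E_k\qquad\text{and}\qquad\omega(n,1)\ge\Big(1-\frac1d\Big)E_1 .$$

*Proof.* By Lemma 3.5 there are $(n,k)$-sweepouts $\Phi^j$, with values in $F_n(\Omega)$, on which $\mathcal G\le\omega(n,k)+1/j$. The map $\mathbf T\circ\Phi^j$ is homotopic to $\Phi^j$, so it is again an $(n,k)$-sweepout. Some $\mathbf Z^j$ in the image of $\Phi^j$ therefore satisfies

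$$\omega(n,k)\le\mathcal G(\mathbf T(\mathbf Z^j))\le\mathcal G(\mathbf Z^j)\le\omega(n,k)+1/j .$$

Lemma 3.9 now gives the CVT. The bounds $E_n\le\omega(n,k)\le E_k$ follow from Lemma 3.5.

Let $\mathbf c$ be the centroid of $\Omega$, and let $\Sigma=\int(\mathbf y-\mathbf c)(\mathbf y-\mathbf c)^{\mathsf T}\rho$, so that $\operatorname{tr}\Sigma=E_1$. Let $\mathbf v$ be a unit eigenvector for the least eigenvalue of $\Sigma$, and let $\Pi$ be the orthogonal projection onto $\mathbf v^\perp$. By Lemma 3.3, every $(n,1)$-sweepout contains a configuration $\mathbf Z$ on a line parallel to $\mathbf v$. For this configuration,

$$\mathcal G(\mathbf Z)\ge\int|\Pi(\mathbf y-\mathbf z_1)|^2\rho\ge\int|\Pi(\mathbf y-\mathbf c)|^2\rho=\operatorname{tr}\Sigma-\mathbf v^{\mathsf T}\Sigma\mathbf v\ge\Big(1-\frac1d\Big)E_1 .\qquad∎$$

Initial data whose orbits never pass below these levels occur near every degenerate configuration.

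**Corollary 3.11.** *Let Assumption 3.1 be satisfied, and let the entries of $\mathbf Y\in\Omega^n$ take exactly $k$ distinct values. Every neighborhood of $\mathbf Y$ contains a point $\mathbf Z^0\in F_n(\Omega)$ all of whose Lloyd iterates have energy at least $\omega(n,k)$.*

*Proof.* Start from the $k$ distinct values, and restore the repeated entries one at a time by Lemma 3.2(d), using small radii. After relabeling, this gives an $(n,k)$-sweepout $\Phi:X\to F_n(\Omega)$ with values in the given neighborhood. Each $\mathbf T^j\circ\Phi$ is an $(n,k)$-sweepout, so the compact sets $\{x\mid\mathcal G(\mathbf T^j(\Phi(x)))\ge\omega(n,k)\}$ are nonempty. By (3.1) they are nested, so they have a common point. ∎

**Remark 3.1.** Corollary 3.11 applies to initializations that split existing generators by small perturbations, in the spirit of [15]. By [7] the split generators always separate. Nevertheless, for some choice of the perturbations the energy stays at or above $\omega(n,k)$ forever.

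### 3.3. Main results

**Theorem 3.12** (Weyl law). *Let Assumption 3.1 be satisfied, and let $Q_d$ be the continuous nondecreasing function (3.2). Then*

$$\lim_{k\to\infty}\ \sup_{n\ge k}\ \Big|k^{2/d}\omega(n,k)-Q_d(k/n)\,\|\rho\|_{d/(d+2)}\Big|=0. \tag{3.4}$$

*For all $\theta\in[0,1]$,*

$$\frac d{d+4}\left(\frac2{d(d+4)^2\,b_{d-1}}\right)^{2/d}\le Q_d(\theta)\le Q_d(1)=J_d. \tag{3.5}$$

*In particular $Q_d(\theta)\sim d/(2\pi e)$ as $d\to\infty$, uniformly in $\theta$.*

*Proof.* Both terms in (3.4) scale in the same way under homotheties, so we may assume that $\Omega\subset I$. Since $Q_d$ is continuous on a compact interval, it suffices to consider sequences with $k\to\infty$ and $k/n\to\theta$, and to prove that $k^{2/d}\omega(n,k)\to Q_d(\theta)\|\rho\|_p$.

STEP 1: *The upper bound.* Fix $n_0\ge k_0\ge1$ and $\epsilon>0$. By Lemma 3.5 there is an $(n_0,k_0)$-sweepout in the interior of $I$ on which $\mathcal G_{\mathbf 1_I}\le q(n_0,k_0)+\epsilon$. Take the partition of Lemma 3.8 with $\lambda=\min(k/k_0,n/n_0)$, and put a homothetic copy of this sweepout in the interior of each $C_j$. By parts (b) and (c) of Lemma 3.2, the product of these copies is an $(Ln_0,Lk_0)$-sweepout.

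Let $\mathbf Z$ be any configuration in this product. The function $f=\operatorname{dist}(\cdot,\mathbf Z)$ is admissible in (3.3), and each summand there is at most $q(n_0,k_0)+\epsilon$. Since $Ln_0\le n$ and $Lk_0\le k$, Lemma 3.5 gives

$$\lambda^{2/d}\omega(n,k)\le\lambda^{2/d}\omega(Ln_0,Lk_0)\le\|\rho\|_p\,\big(q(n_0,k_0)+\epsilon\big)+o(1).$$

We have $k/\lambda\to\max(k_0,\theta n_0)$. Letting $\epsilon\to0$ and taking the infimum over $(n_0,k_0)$, we obtain

$$\limsup k^{2/d}\omega(n,k)\le Q_d(\theta)\|\rho\|_p.$$

STEP 2: *The lower bound.* Fix an integer $N\ge1$, and take the partition of Lemma 3.8 with $\lambda=k/N^{d-1/2}$. Let $m$ and $w$ be as in Lemma 3.7. Then $m^d\sim L\sim\lambda$, and

$$w\le\frac{d2^d}{\sqrt N}\,k,\qquad\frac{k^{1/d}}{mN}\to N^{-1/(2d)}. \tag{3.6}$$

Given any configuration $\mathbf Z$, apply (3.3) to the function that equals $\operatorname{dist}(\cdot,\mathbf Z\cup\partial C_j)$ on $C_j$. This function is at most $\operatorname{dist}(\cdot,\mathbf Z)$, and $k/\lambda$ is constant. Hence, uniformly in $\mathbf Z$,

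$$k^{2/d}\mathcal G(\mathbf Z)\ge\|\rho\|_p\,k^{2/d}m^{-d-2}\sum_{j=1}^LD_{C_j}(\mathbf Z)-o(1). \tag{3.7}$$

Since $(k+w)/(n+w)\ge k/n$, Lemma 3.6 gives

$$q(n+w,k+w)\ge(k+w)^{-2/d}Q_d(k/n).$$

By Lemma 3.7 and (3.6), every $(n,k)$-sweepout therefore contains a configuration $\mathbf Z$ with

$$\Big(k^{2/d}m^{-d-2}\sum_{j=1}^LD_{C_j}(\mathbf Z)\Big)^{1/2}\ge\Big(1+\frac{d2^d}{\sqrt N}\Big)^{-1/d}Q_d(\theta)^{1/2}-\sqrt d\,N^{-1/(2d)}-o(1),$$

where the last term does not depend on the sweepout. We insert the positive part of the right side into (3.7), let $k\to\infty$, and then let $N\to\infty$. This gives

$$\liminf k^{2/d}\omega(n,k)\ge Q_d(\theta)\|\rho\|_p,$$

and (3.4) follows.

STEP 3: *The constant.* Taking $n=k$ in (3.4) shows that $Q_d(1)=J_d$. It remains to bound $Q_d(0)$ from below.

Let $m\ge1$ be an integer and let $\ell<1/m$. Choose $m^d$ disjoint cubes $C_j\subset I$ of side $\ell$. Choose also $m^d$ unit cubes $C_j'$ whose projections along the last coordinate axis are pairwise disjoint, and let $h_j:C_j\to C_j'$ be the homotheties. Let $\Phi$ be an $(n,k)$-sweepout. By Lemma 3.4 with $W=\emptyset$ and Lemma 3.3, there is an $x$ such that $\bigcup_jh_j(\Phi(x)\cap C_j)$ lies on at most $k$ lines parallel to that axis. Each line meets at most one of the $C_j'$.

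Fix $t>0$. Remove from each $C_j'$ the points that are within $t$ of $\partial C_j'$, or within $t$ of one of these lines that meets $C_j'$. What remains has total volume at least $m^d(1-2dt)-kb_{d-1}t^{d-1}$. Its preimage under the maps $h_j$ is at distance at least $\ell t$ from $\Phi(x)$. Integrating over this preimage and letting $\ell\to1/m$, we get

$$q(n,k)\ge\frac{t^2}{m^2}\Big(1-2dt-\frac{kb_{d-1}t^{d-1}}{m^d}\Big).$$

Now take

$$t=\frac1{d(d+4)},\qquad m=\Big\lceil\big(\tfrac12(d+4)\,k\,b_{d-1}t^{d-1}\big)^{1/d}\Big\rceil .$$

The expression in parentheses is then at least $d/(d+4)$. By (3.4) for the unit cube,

$$Q_d(0)=\lim_{k\to\infty}k^{2/d}q(k^2,k)\ge\frac d{d+4}\Big(\frac{2t}{(d+4)b_{d-1}}\Big)^{2/d},$$

which proves (3.5). By Stirling's formula, both this bound and the upper bound for $J_d$ in Theorem 2.1 are asymptotic to $d/(2\pi e)$. ∎

We can now describe the energies at which the Lloyd algorithm may come to rest.

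**Theorem 3.13** (Distortion of CVTs). *Let Assumption 3.1 be satisfied.*

*(1) There is $c=c(\Omega,\rho)\in(0,1]$ such that $cE_k\le\omega(n,k)\le E_k$ for all $n\ge k\ge1$.*

*(2) For every $\eta>0$ there is $t_0=t_0(\eta,\Omega,\rho)>0$ with the following property. Whenever $E_n\le t\le t_0$, there is a CVT $\mathbf Z$ with $n$ distinct generators and $t\le\mathcal G(\mathbf Z)\le(1+\eta)t$.*

*(3) For every $\kappa\in[1,\infty]$ there are CVTs $\mathbf Z^{(n)}$ with $n$ distinct generators such that $\mathcal G(\mathbf Z^{(n)})/E_n\to\kappa$ as $n\to\infty$.*

*Proof.* (1) Put $c_1=Q_d(0)/(2Q_d(1))$, which is positive by (3.5). By (3.4) there is $k_1$ such that $\omega(n,k)\ge c_1E_k>0$ for $n\ge k\ge k_1$. For $k<k_1$, Lemma 3.5 gives

$$\omega(n,k)\ge\omega(\max(n,k_1),k_1)\ge c_1E_{k_1}\ge\frac{c_1E_{k_1}}{E_1}\,E_k .$$

(2) The function $Q_d$ is positive and uniformly continuous. So by (3.4) there is $k_0$ such that

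$$\omega(n,k)\le(1+\eta)\,\omega(n,k+1)\qquad\text{for all }n>k\ge k_0 .$$

Put $t_0=cE_{k_0}/2$. If $E_n\le t\le t_0$, then $n>k_0$ and $\omega(n,k_0)\ge t$. Let $k\in[k_0,n]$ be the largest integer with $\omega(n,k)\ge t$. If $k=n$, then $\omega(n,k)=E_n=t$. Otherwise $\omega(n,k)\le(1+\eta)\omega(n,k+1)<(1+\eta)t$. In both cases Theorem 3.10 provides the CVT.

(3) For finite $\kappa$, apply (2) with $t=\kappa E_n$, which tends to zero, and let $\eta\to0$ slowly. For $\kappa=\infty$, take the CVTs of energy $\omega(n,1)$. ∎

By (3.4) and (3.5), in high dimension and for large $k$ the level $\omega(n,k)$ is close to $E_k$ itself. The other $n-k$ generators are then almost useless, however many there are.

Our last result shows that, within the class of densities of Assumption 3.1, these levels are typically not confined to exceptional initial data. Let $\mathcal D$ be that class, for fixed $\Omega$, with the $L^1$ metric. The Lebesgue measure of $\{\mathbf y\in\Omega\mid\rho(\mathbf y)=0\}$ is upper semicontinuous in $\rho$. So $\mathcal D$ is a $G_\delta$ subset of the nonnegative cone of $L^1(\Omega)$, and hence a Baire space.

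**Theorem 3.14.** *Let $\Omega$ be as in Assumption 3.1. The following holds for a residual set of $\rho\in\mathcal D$. For all $n\ge k\ge1$ and $\eta>0$ there is an open ball $B$ with $\overline B\subset F_n(\Omega)$ such that*

$$\mathbf T(\overline B)\subset B\qquad\text{and}\qquad|\mathcal G-\omega(n,k)|<\eta\ \text{ on }\overline B. \tag{3.8}$$

*This ball contains a CVT that is a local minimizer of $\mathcal G$. In particular, for these densities the CVTs in Theorem 3.13(3) can be taken to be local minimizers.*

*Proof.* It suffices to consider rational $\eta$. So we fix $n,k,\eta$ and show that the set $\mathcal U$ of densities for which such a ball exists is open and dense in $\mathcal D$.

On $F_n(\Omega)$ we have $|\mathcal G_\rho-\mathcal G_{\rho'}|\le(\operatorname{diam}\Omega)^2\|\rho-\rho'\|_{L^1}$. By Lemma 3.5 the levels satisfy the same bound. On the compact set $\overline B$ the masses of the Voronoi regions are bounded below, so the Lloyd map depends continuously on $\rho$, uniformly on $\overline B$. Thus $\mathcal U$ is open.

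Given $\rho\in\mathcal D$, take a CVT $\mathbf Z$ of energy $\omega(n,k)$. For $0<s<1$, push the mass of each region $V_i(\mathbf Z)$ forward by the map $\mathbf y\mapsto\mathbf z_i+s(\mathbf y-\mathbf z_i)$, and call the resulting density $\rho_s$. Then $\rho_s\to\rho$ in $L^1$ as $s\to1$. The $i$-th piece of $\rho_s$ still has centroid $\mathbf z_i$, and it is supported in a compact set $K_i\subset V_i(\mathbf Z)$.

Fix $s$ close to $1$. Choose a ball $B$ around $\mathbf Z$, with $\overline B\subset F_n(\Omega)$, so small that $K_i\subset V_i(\mathbf Y)$ for all $i$ and $|\mathcal G(\mathbf Y)-\omega(n,k)|<\eta/2$ whenever $\mathbf Y\in\overline B$. For such $\mathbf Y$, the centroid of $V_i(\mathbf Y)$ with respect to $\rho_s$ is exactly $\mathbf z_i$. Hence the Lloyd map of $\rho_s+\delta\mathbf 1_\Omega\in\mathcal D$ converges to the constant $\mathbf Z$, uniformly on $\overline B$, as $\delta\to0$. So $\rho_s+\delta\mathbf 1_\Omega\in\mathcal U$ for small $\delta>0$, and $\mathcal U$ is dense.

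Finally, suppose that (3.8) holds, and let $\mathbf Y$ minimize $\mathcal G$ on $\overline B$. Since $\mathbf T(\mathbf Y)\in B$, inequality (3.1) forces $\mathbf Y=\mathbf T(\mathbf Y)$. So $\mathbf Y$ is a CVT, it lies in $B$, and it is a local minimizer. ∎

## 4. Conclusions and Open Questions

For $d\ge2$, a bounded convex domain and an integrable, almost everywhere positive density, non-degeneracy guarantees that the limit points of the Lloyd algorithm have $n$ distinct generators. The same property forces the existence of CVTs that perform like $k$ generators, for every $k\le n$. Their energies obey a Weyl law that contains Zador's theorem, and they asymptotically fill the whole range of small energies above the optimum. Any guarantee on the quality of a computed CVT must therefore use more than the centroid condition, such as the initialization or the stability of the limit. By Theorem 3.14, local minimality is not enough either without some further assumption on the density.

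Several questions remain. We have determined $Q_d(\theta)$ for $\theta<1$ only as $d\to\infty$. Its value is open even in the plane, where $Q_2(1)=5/(18\sqrt3)$ comes from the hexagonal tiling. The proof gives no rate in (3.4), and it does not describe the shapes of the cells or the limiting distribution of the generators. Theorem 3.14 says nothing about a prescribed smooth density. Finally, the compactness in Lemma 3.9 uses the convexity and boundedness of $\Omega$, and it would be interesting to know whether all the levels are attained with $n$ nonempty cells when these assumptions are dropped.

## Appendix A. Proof of Lemma 3.1

*Proof.* The set $F_L(\mathbb{R}^d)$ is the complement of finitely many subspaces of codimension $d\ge2$, so it is open and connected. Choose a smooth path $(\mathbf c_1(t),\dots,\mathbf c_L(t))$, $0\le t\le1$, in it from the centers of the $C_j$ to the centers of the $C_j'$. Let $r>0$ be such that the entries always stay more than $4r$ apart. Let $\chi$ be a smooth function that equals $1$ on $B(0,r)$ and is supported in $B(0,2r)$. The time-one flow $g$ of the vector field

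$$\sum_j\chi(\mathbf y-\mathbf c_j(t))\,\dot{\mathbf c}_j(t)$$

is a diffeomorphism that translates each ball $B(\mathbf c_j(0),r)$ onto $B(\mathbf c_j(1),r)$.

Take $\delta<r/\sqrt d$ smaller than the sides of all the given cubes. The $C_j$ lie in slightly larger concentric cubes that are still disjoint. In each of these, reparametrize the distance to the center, measured in the maximum norm, by an increasing piecewise linear function. This gives a homeomorphism $f$ of $\mathbb{R}^d$ that is the identity outside the larger cubes and maps each $C_j$ homothetically onto the concentric cube of side $\delta$. Construct $\tilde f$ for the $C_j'$ in the same way. Then $\tilde f^{-1}\circ g\circ f$ has the required property. ∎
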